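\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{condR}{Condition~R}

\newcommand{\II}{{\mathbb I}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\D}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\dub}{\mathbf R}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\rint}[1]{\left]#1\right]}
\newcommand{\lint}[1]{\left[#1\right[}
\newcommand{\opint}[1]{\left]#1\right[}
\numberwithin{equation}{section}

\title[Countably additive avoidance of sure loss]{Countably additive avoidance of sure loss and coherence for standardized functions}
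\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A\le B$ be $n$-variate standardized functions and $2\le k\le n$. The known test for avoidance of sure loss yields a $k$-increasing function between $A$ and $B$. This function need not be right-continuous, so for $k=n$ it may describe only a finitely additive probability. We determine when a right-continuous one exists. For $n=2$ the known test suffices if $A$ is right-continuous in each variable uniformly in the other. For arbitrary bounds we obtain a necessary and sufficient condition by iterating the test along the countable ordinals, and we show that it is enough to meet the bounds on each countable mesh separately. No fixed countable number of iterations suffices, and existence is not a Borel condition on the values of the bounds on a mesh. Both negative results hold for coherent bivariate pairs whose jumps lie on countably many lines parallel to the axes, and for coherent trivariate pairs with continuous~$A$.
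\end{abstract}

\maketitle

\section{Introduction and motivation}

A probability box describes an imprecisely known distribution by a lower bound $A$ and an upper bound $B$ for its distribution function. The basic consistency requirements come from the theory of imprecise probabilities \cite{Wal91}. Avoidance of sure loss asks for a precise model between the bounds, and coherence asks that the bounds be the envelopes of all such models. For bivariate probability boxes these notions were developed in \cite{MMPV15,PVMM16}.

For bounds which are quasi-copulas, Omladi\v{c} and Stopar \cite{OS20,OS22} expressed both requirements by inequalities attached to finite unions of boxes. Klement, Kokol Bukov\v{s}ek, Moj\v{s}kerc, Omladi\v{c}, Saminger-Platz and Stopar \cite{KKMOSS} extended this test to $k$-increasing functions between standardized functions, which may have jumps. They construct the function on a countable mesh and extend it to the unit cube, assuming that the jumps of one bound are confined to countably many hyperplanes (their Condition~\textbf{S}).

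Once jumps are admitted, a new question appears. The function obtained in \cite{KKMOSS} need not be right-continuous. This agrees with the finitely additive setting of \cite{MMPV15,PVMM16}, but it leaves open whether any random vector on a countably additive probability space satisfies the bounds. We therefore ask:
\begin{quote}
When is there a \emph{right-continuous} $k$-increasing function between two standardized functions?
\end{quote}
For semicopulas nothing new happens, since the uniform margins force continuity. If $B$ is right-continuous, one simply passes to right limits. Upper bounds often fail to be right-continuous, however. The statement that a random variable is strictly larger than a given number already produces such a bound.

We answer the question for all standardized bounds and all $2\le k\le n$. In dimension two the test of \cite{KKMOSS} remains decisive, for arbitrary $B$, provided $A$ is right-continuous in each variable uniformly in the other (Theorem~\ref{th:two}). In general the test has to be refined repeatedly, and a right-continuous function exists exactly when all refinements of countable order are passed (Theorem~\ref{th:general}). This needs neither Condition~\textbf{S} nor measurability of the bounds. The criterion cannot be truncated at a countable order, nor replaced by a Borel condition on countably many values of the bounds. This is so in dimension two under Condition~\textbf{S}, and from dimension three on even for continuous $A$ (Theorem~\ref{th:sharp}).

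Several of the ideas have a history. Countably additive elements in cores of games were studied by Kannai \cite{Kan69} and Schmeidler \cite{Sch72}. Transfinite iteration of a closure operation in a dual space goes back to Mazurkiewicz \cite{Maz30} and Banach \cite{Ban32}. Excluding simple criteria by showing that a set is not Borel is familiar from the theory of sets of uniqueness \cite{KL87}. The use of Baire category to satisfy countably many limit conditions at once is due to Rasiowa and Sikorski \cite{RS50}. In our problem there are uncountably many such conditions, because the positions of the jumps are not known in advance. Overcoming this is the main step towards the positive results. For the negative ones the task is to encode a tree using only pointwise bounds in two or three variables.

Section~\ref{se:notions} fixes the notation and introduces the refined tests, and Section~\ref{se:main} contains the statements of the main theorems. Jumps are removed in Section~\ref{se:jumps}. The bivariate and trivariate counterexamples are built in Sections~\ref{se:two} and~\ref{se:three}. The proofs are completed in Section~\ref{se:proofs}, and the consequences for coherence are drawn in Section~\ref{se:coherence}.

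\section{Notions and basic properties}\label{se:notions}

\subsection{On standardized functions and right-continuity}

Let $\II=[0,1]$, $\NN=\{1,2,\dots\}$, $\1=(1,\dots,1)$ and $2\le k\le n$. A function $A\colon\II^n\to\II$ is \emph{standardized} if it is increasing in each variable, vanishes whenever a coordinate is $0$, and has $A(\1)=1$. By a \emph{pair} we mean two standardized functions $A\le B$. Following \cite{KKMOSS}, a function satisfies \emph{Condition~\textbf{S}} with a countable set $S\subseteq\II$ if all its one-variable sections are continuous outside $S$.

Let $\mathcal M$ be the space of finitely supported functions $m\colon\II^n\to\RR$, and put
\[
\pair mC=\sum_{\x}m(\x)C(\x),\qquad \|m\|=\sum_\x|m(\x)|.
\]
A \emph{$k$-box} $R$ is a product of $n$ closed subintervals of $\II$, exactly $k$ of which are nondegenerate. Its \emph{multiplicity} $m_R\in\mathcal M$ is supported on its vertices. It equals $(-1)^j$ at a vertex that uses the lower endpoints of exactly $j$ nondegenerate intervals. For a finite formal union $\dub$ of $k$-boxes, repetitions allowed, $m_\dub$ is the sum of their multiplicities. A function $C$ is \emph{$k$-increasing} if $\pair{m_R}C\ge0$ for all $k$-boxes $R$.

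A standardized $k$-increasing function $C$ is $2$-increasing, as one sees by extending a $2$-box down to $0$ in $k-2$ further coordinates. Thus an increment of $C$ in one variable is an increasing function of the other variables. In terms of the margins $C_i(t)=C(1,\dots,1,t,1,\dots,1)$ this gives
\begin{equation}\label{eq:margins}
0\le C(\y)-C(\x)\le\sum_{i=1}^n\bigl(C_i(y_i)-C_i(x_i)\bigr)\qquad\text{for }\x\le\y .
\end{equation}
For a standardized function $C$ put $C^+(\x)=\lim_{h\downarrow0}C((\x+h\1)\wedge\1)$. We call $C$ \emph{right-continuous} if $C^+=C$. By \eqref{eq:margins}, a standardized $k$-increasing function is right-continuous if and only if its margins are.

\begin{definition}
For a pair $(A,B)$, let $\CC_k(A,B)$ be the set of $k$-increasing functions $C$ with $A\le C\le B$, and let $\CC_k^\sigma(A,B)$ consist of its right-continuous members. The pair is \emph{$k$-coherent} if $\CC_k(A,B)$ is nonempty and has pointwise infimum $A$ and pointwise supremum $B$. It is \emph{$\sigma$-$k$-coherent} if the same is true of $\CC^\sigma_k(A,B)$.
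\end{definition}

The members of $\CC_n^\sigma(A,B)$ are exactly the distribution functions of Borel probability measures on $\rint{0,1}^n$ which respect the bounds. All sets of functions carry the topology of pointwise convergence. In this topology $\CC_k(A,B)$ is compact and convex, though not necessarily metrizable.

If $B$ is right-continuous and $C\in\CC_k(A,B)$, then $C^+\in\CC^\sigma_k(A,B)$. The next lemma leads to a simple example of what can happen otherwise.

\begin{lemma}\label{le:anti}
Let $g\colon\II^2\to\RR$ be increasing in each variable and $2$-increasing, with $g(\theta,1-\theta)=0$ for all $\theta\in\II$. If $0\le\theta_0<\dots<\theta_N\le1$, then
$g(1,1)\ge\sum_{i=1}^N g(\theta_i,1-\theta_{i-1})$.
\end{lemma}

\begin{proof}
The rectangle $[\theta_{i-1},\theta_i]\times[1-\theta_{i-1},1-\theta_0]$ gives
\[
g(\theta_i,1-\theta_0)-g(\theta_{i-1},1-\theta_0)\ge g(\theta_i,1-\theta_{i-1}).
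\]
Sum over $i$ and use $g(\theta_N,1-\theta_0)\le g(1,1)$.
\end{proof}

\begin{example}\label{ex:simple}
Let $W(y,z)=\max\{y+z-1,0\}$ and
\[
A(x,y,z)=\min\{x,W(y,z)\},\qquad B(x,y,z)=\ind\{x>0\}\,W(y,z).
\]
Then $A$ is continuous and $B\in\CC_3(A,B)$. Let $C\in\CC_2(A,B)$ and $x>0$. Lemma~\ref{le:anti}, applied to $C(x,\cdot,\cdot)$ and a partition of $\II$ with steps at most $x$, gives $C(x,1,1)=1$. Hence $\CC_2^\sigma(A,B)=\emptyset$.
\end{example}

\subsection{On the iterated tests}

Fix a pair $(A,B)$ and put
\[
L(m)=\sum_\x\max\{m(\x)A(\x),m(\x)B(\x)\},\qquad m\in\mathcal M .
\]
For a union $\dub$ of $k$-boxes, $L(m_\dub)$ is the quantity $L_k^{(A,B)}(\dub)$ of \cite{KKMOSS}. If $A$ or $B$ satisfies Condition~\textbf{S}, then \cite[Theorem~3.1]{KKMOSS} states that $\CC_k(A,B)\ne\emptyset$ if and only if
\begin{equation}\label{eq:finite}
L_k^{(A,B)}(\dub)\ge0\qquad\text{for all finite unions $\dub$ of $k$-boxes.}
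\end{equation}

In what follows $E$ denotes a nonempty finite subset of $\lint{0,1}$. For rational $h$ with $0<h\le1-\max E$ define $d_{E,h}\in\mathcal M$, and for standardized $C$ the number $J_E(C)$, by
\[
\pair{d_{E,h}}C=\sum_{i=1}^n\sum_{s\in E}\bigl(C_i(s+h)-C_i(s)\bigr),\qquad J_E(C)=\inf_h\pair{d_{E,h}}C .
\]
So $d_{E,h}$ is the multiplicity of a union of short $1$-boxes, and $J_E(C)$ is the total right jump of the margins on $E$. The function $J_E$ is affine and upper semicontinuous.

\begin{definition}\label{def:tests}
For ordinals $\alpha$ define $L_{k,\alpha}\colon\mathcal M\to\RR\cup\{-\infty\}$ by
\begin{align*}
L_{k,0}(m)&=\inf_{\lambda\ge0,\ \dub}L(m+\lambda m_\dub),\\
L_{k,\alpha+1}(m)&=\inf_{\lambda\ge0,\ E}\ \sup_h\,L_{k,\alpha}(m-\lambda d_{E,h}),
\end{align*}
where $\dub$ runs over the finite unions of $k$-boxes, and by $L_{k,\alpha}=\inf_{\beta<\alpha}L_{k,\beta}$ at limit ordinals. The pair \emph{passes the test of order $\alpha$} if $L_{k,\alpha}(0)\ge0$.
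\end{definition}

The test of order $0$ is \eqref{eq:finite}. Each further step uses the fact that a right-continuous function has small increments over sufficiently short $1$-boxes with given lower vertices.

To interpret these functionals, let $K$ be a compact convex set of standardized functions and put
\[
K(E,\varepsilon)=\{C\in K\mid J_E(C)<\varepsilon\},\qquad K'=\bigcap_{E,\ \varepsilon>0}\overline{K(E,\varepsilon)} .
\]
Then $K'$ is a compact convex subset of $K$ containing all right-continuous members of $K$. Define $K_0=\CC_k(A,B)$ and $K_{\alpha+1}=K_\alpha'$, and take intersections at limit ordinals. Suprema over the empty set are $-\infty$.

\begin{lemma}\label{le:support}
For all $\alpha$ and $m$ we have $L_{k,\alpha}(m)=\sup\{\pair mC\mid C\in K_\alpha\}$. In particular, the test of order $\alpha$ is passed if and only if $K_\alpha\neq\emptyset$.
\end{lemma}

\begin{proof}
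The case $\alpha=0$ is the usual separation argument behind lower envelope theorems, cf.\ \cite{Wal91}. The number $L(m)$ is the maximum of $\pair m\cdot$ on the compact convex set $Q=\prod_\x[A(\x),B(\x)]$, which gives the inequality $\ge$. Let $c>\sup_{K_0}\pair m\cdot$ be real. By compactness there are $k$-boxes $R_1,\dots,R_p$ such that the image of $Q$ under
\[
C\longmapsto\bigl(\pair mC-c,\pair{m_{R_1}}C,\dots,\pair{m_{R_p}}C\bigr)
\]
misses the nonnegative orthant. Hence some linear form with nonnegative coefficients is negative on this compact convex image. After a small perturbation its coefficients are positive rationals. Dividing by the first one, we get $L(m+\lambda m_\dub)<c$ for some $\lambda$ and $\dub$.

For a downward directed family of compact sets, the supremum of a continuous function over the intersection is the infimum of its suprema over the members. This settles limit ordinals. It also gives
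\[
\sup_{K_{\alpha+1}}\pair m\cdot=\inf_{E,\varepsilon}v(E,\varepsilon),\qquad\text{where } v(E,\varepsilon)=\sup_{K_\alpha(E,\varepsilon)}\pair m\cdot .
\]
By the induction hypothesis, $\sup_hL_{k,\alpha}(m-\lambda d_{E,h})$ equals the middle term in
\[
v(E,\varepsilon)-\lambda\varepsilon\le\sup_{C\in K_\alpha}\bigl(\pair mC-\lambda J_E(C)\bigr)\le\max\{v(E,\varepsilon),\|m\|-\lambda\varepsilon\}.
\]
Letting $\varepsilon\to0$ in the first inequality and $\lambda\to\infty$ in the second proves the claim for $\alpha+1$.
\end{proof}

The case $\alpha=0$, $m=0$ shows that \eqref{eq:finite} is equivalent to $\CC_k(A,B)\neq\emptyset$ also without Condition~\textbf{S}.

\section{Main theorems}\label{se:main}

The first theorem places no restriction on the bounds. As in \cite{KKMOSS}, a \emph{dense countably infinite mesh} is a product of $n$ countable dense subsets of $\II$, each containing $0$ and $1$. We write $\omega$ for the first infinite and $\omega_1$ for the first uncountable ordinal.

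\begin{theorem}\label{th:general}
Let $A\le B$ be $n$-variate standardized functions and $2\le k\le n$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] There is a right-continuous $k$-increasing function $C$ with $A\le C\le B$.
\item[\textup{(ii)}] $L_{k,\alpha}(0)\ge0$ for every countable ordinal $\alpha$.
\item[\textup{(iii)}] For every dense countably infinite mesh $\D$ there is a right-continuous $k$-increasing standardized function $C\colon\II^n\to\II$ with $A\le C\le B$ on $\D$.
\end{itemize}
Moreover, for every $m\in\mathcal M$,
\begin{equation}\label{eq:formula}
\sup\{\pair mC\mid C\in\CC_k^\sigma(A,B)\}=\inf_{\alpha<\omega_1}L_{k,\alpha}(m).
\end{equation}
\end{theorem}

The implication (iii)~$\Rightarrow$~(i) has no analogue for bounds on general events. For instance, no Borel probability measure on $\II$ vanishes on all closed nowhere dense sets, although for any countably many of them some point mass does.

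In dimension two, a mild assumption on the lower bound makes the iteration unnecessary.

\begin{condR}
A standardized function $A\colon\II^2\to\II$ satisfies Condition~\textbf{R} if for every $s\in\lint{0,1}$
\[
\eta_s(t):=\sup_{u\in\II}\max\{A(t,u)-A(s,u),\,A(u,t)-A(u,s)\}\longrightarrow0\qquad\text{as }t\downarrow s .
\]
\end{condR}

Every continuous $A$ satisfies Condition~\textbf{R}. So does every function $Q(F(x),G(y))$ with a quasi-copula $Q$ and right-continuous margins $F$ and $G$, since $Q$ is Lipschitz. This covers the lower bounds in the imprecise Sklar theorem \cite[Proposition~4]{MMPV15} whenever their margins are right-continuous.

\begin{theorem}\label{th:two}
Let $A\le B$ be bivariate standardized functions, and let $A$ satisfy Condition~\textbf{R}. Then $\CC^\sigma_2(A,B)$ is dense in $\CC_2(A,B)$. In particular, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] There is a right-continuous $2$-increasing function $C$ with $A\le C\le B$.
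\item[\textup{(ii)}] $L_2^{(A,B)}(\dub)\ge0$ for all finite unions $\dub$ of $2$-boxes.
\end{itemize}
\end{theorem}

The third theorem shows that the whole iteration is needed if Condition~\textbf{R} is replaced by Condition~\textbf{S}, or if the dimension is raised.

\begin{theorem}\label{th:sharp}
There is a countable compact set $S\subseteq\II$ for which the following holds. Let $2\le k\le n$, and let $\mathcal P$ be one of these two classes of $n$-coherent pairs $(A,B)$:
\begin{itemize}
\item[\textup{(a)}] those in which both $A$ and $B$ satisfy Condition~\textbf{S} with the set $S$;
\item[\textup{(b)}] for $n\ge3$, those in which $A$ is continuous and $B$ satisfies Condition~\textbf{S} with the set $\{\frac13\}$.
\end{itemize}
Then:
\begin{itemize}
\item[\textup{(i)}] For every countable ordinal $\alpha$, some pair in $\mathcal P$ passes the test of order $\alpha$ although $\CC_k^\sigma(A,B)=\emptyset$.
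\item[\textup{(ii)}] There are no countable set $\D\subseteq\II^n$ and Borel set $\mathcal B\subseteq\II^\D\times\II^\D$ such that, for all pairs in $\mathcal P$, we have $\CC^\sigma_k(A,B)\ne\emptyset$ if and only if $(A|_\D,B|_\D)\in\mathcal B$.
\end{itemize}
\end{theorem}

Statement (ii) is not caused by a lack of information. The pairs in either class are determined by their values on one fixed mesh (see the proof of \cite[Proposition~6.1]{KKMOSS}), and ordinary avoidance of sure loss is a closed condition on these values.

\section{Removal of right jumps}\label{se:jumps}

\subsection{From finitely many jumps to all jumps}

The equality $K'=K$ says that finitely many prescribed right jumps can be made small by an arbitrarily small change within $K$. We show that all right jumps can then be removed together. Convexity is used to spread out those jumps whose position is not forced.

\begin{proposition}\label{pr:baire}
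Let $K$ be a compact convex set of $2$-increasing standardized functions with $K'=K$. Then the right-continuous members of $K$ are dense in $K$.
\end{proposition}

\begin{proof}
Open sets are understood relative to $K$. Fix $i\in\{1,\dots,n\}$ and extend each margin $C_i$ by $0$ to the left and by $1$ to the right of $\II$. For $s\in\II$ put
\[
\Delta_s^+(C)=C_i(s+)-C_i(s),\qquad \Delta_s^-(C)=C_i(s)-C_i(s-),\qquad \Delta_s=\Delta_s^-+\Delta_s^+ .
\]
These functions are affine and upper semicontinuous. Let $\varepsilon>0$ and let $U\subseteq K$ be nonempty and open. We shall find a nonempty open subset of $U$ on which $\Delta^+_s<\varepsilon$ for all $s\in\II$ simultaneously.

\emph{Step 1: the forced positions.} For a nonempty open set $V$ let
\[
Y(V)=\{s\in\II\mid\Delta_s\ge\varepsilon/2\text{ everywhere on }V\}.
\]
This set has at most $2/\varepsilon$ elements, and it can only grow when $V$ shrinks. Choose $V\subseteq U$ such that $Y=Y(V)$ has the largest possible size. Then
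\begin{equation}\label{eq:dense}
\text{for each $s\notin Y$, the open set $\{C\in V\mid\Delta_s(C)<\varepsilon/2\}$ is dense in $V$.}
\end{equation}
Property \eqref{eq:dense} is inherited by all nonempty open subsets of $V$.

\emph{Step 2: near the forced positions.} Let $s\in Y$. Some member of $V$ has $\Delta_s^+<\varepsilon$. This is trivial for $s=1$ and follows from $K'=K$ otherwise. So we may shrink $V$ and choose $h>0$ such that $C_i(s+h)-C_i(s)<\varepsilon$ on $V$. Now put $a=\inf_V\Delta_s^-$. After decreasing $h$ and shrinking $V$ once more, we also have $C_i(s)-C_i(s-h)<a+\varepsilon$ on $V$, and therefore $C_i(s-)-C_i(s-h)<\varepsilon$. Consequently $\Delta_t^+<\varepsilon$ on $V$ whenever $|t-s|<h$.

Treating the points of $Y$ in turn, we obtain an open set $N\supseteq Y$ in $\II$ and a nonempty open set $V$ on which $\Delta^+_t<\varepsilon$ for all $t\in N$. By a final shrinking we make $V$ convex.

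\emph{Step 3: away from the forced positions.} Take an integer $q>2/\varepsilon$. By \eqref{eq:dense} we can choose $C^1,\dots,C^q\in V$ successively so that the finite sets $\{s\notin Y\mid\Delta_s(C^l)\ge\varepsilon/2\}$ are pairwise disjoint. Their average $\bar C$ lies in $V$ and satisfies
\[
\Delta_s(\bar C)\le\frac\varepsilon2+\frac1q<\varepsilon\qquad\text{for all }s\notin Y.
\]
Hence the compact set $\II\setminus N$ is covered by finitely many intervals $\opint{u,v}$ with $\bar C_i(v)-\bar C_i(u)<\varepsilon$. The members of $V$ satisfying these finitely many strict inequalities form the required open set.

Thus, for each $i$ and $\varepsilon$, the functions whose $i$th margin has only right jumps smaller than $\varepsilon$ contain a dense open subset of $K$. Apply Baire's theorem in the compact Hausdorff space $K$, with $\varepsilon=1,\frac12,\frac13,\dots$, and use \eqref{eq:margins}.
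\end{proof}

\subsection{A single jump in dimension two}

\begin{proposition}\label{pr:single}
Let $(A,B)$ be a bivariate pair such that $A$ satisfies Condition~\textbf{R}, and let $K=\CC_2(A,B)$. Then $K'=K$.
\end{proposition}

\begin{proof}
Let $C\in K$ and $s\in\lint{0,1}$. The function $j(y)=C(s+,y)-C(s,y)$ is increasing, with values in $\II$. For $h>0$ and $x\ge s$ put $\vartheta(x)=\eta_s(x)+(x-s)/h$. This function is increasing, and $\vartheta(s+)=\vartheta(s)=0$. Define $C^h(x,y)=C(x,y)$ for $x\le s$ and
\[
C^h(x,y)=C(s,y)+\min\{\vartheta(x),j(y)\}+\bigl(C(x,y)-C(s+,y)\bigr)\qquad\text{for }x>s .
\]
If the last summand is read as $0$ at $x=s$, the formula holds on $[s,1]\times\II$, and each summand is $2$-increasing there. Hence $C^h$ is $2$-increasing on $\II^2$.

Clearly $C^h\le C\le B$. At a point where $C^h\ne C$ we have $x>s$ and $\vartheta(x)<j(y)$, so
\[
C^h(x,y)\ge C(s,y)+\vartheta(x)\ge A(s,y)+\eta_s(x)\ge A(x,y).
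\]
Thus $C^h\in K$. Its first margin is right-continuous at $s$. Since $C^h$ differs from $C$ only for $s<x<s+h$, we have $C^h\to C$ pointwise as $h\downarrow0$.

The same construction applies to the second variable. Therefore each open set $\{C\in K\mid C_i(s+)-C_i(s)<\varepsilon\}$ is dense in $K$. So is every finite intersection of such sets, and hence so is every $K(E,\varepsilon)$.
\end{proof}

\section{Construction of bivariate bounds from a tree}\label{se:two}

\subsection{On trees and coding families}

Let $\Omega$ be the set of all finite and infinite sequences $\tau=(\tau_1,\tau_2,\dots)$ of positive integers, including the empty one. We write $|\tau|$ for the length of $\tau$, $\tau|r$ for its initial segment of length $r$, and $\tau j$ for a finite $\tau$ followed by $j$. A \emph{tree} is a set of finite sequences closed under taking initial segments. A \emph{branch} is an infinite sequence all of whose finite initial segments lie in the tree. We call a tree \emph{tall} if it contains sequences of every finite length.

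Given standardized functions $(C_\tau)_{\tau\in\Omega}$ and a tall tree $T$, put
\[
A_T=\inf_{\tau\in T}C_\tau,\qquad B_T=\sup_{\tau\in T}C_\tau .
\]
A point is \emph{pinned} if all $C_\tau$ with $\tau\in T$ take the same value there. Every function between $A_T$ and $B_T$ then takes this value as well.

\begin{definition}
A family $(C_\tau)_{\tau\in\Omega}$ of $n$-increasing standardized functions is a \emph{coding family} if the following hold.
\begin{itemize}
\item[(C1)] For infinite $\tau$, the function $C_\tau$ is right-continuous and $C_{\tau|r}\to C_\tau$ as $r\to\infty$.
\item[(C2)] For finite $\tau$ we have $J_E(C_\tau)\le2^{-|\tau|}$ for all $E$. If $\tau^l$ is obtained from $\tau$ by appending $l$ entries, each at least $l$, then $C_{\tau^l}\to C_\tau$ as $l\to\infty$.
\item[(C3)] If $T$ is tall and $\CC_2^\sigma(A_T,B_T)\neq\emptyset$, then $T$ has a branch.
\end{itemize}
\end{definition}

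\subsection{The bivariate family}

We record $\tau|r$ by four jumps of size proportional to $2^{-r}$, two in each variable. The jumps in the second variable are mirror images of those in the first. This produces enough pinned points to tie consecutive levels together.

\begin{proposition}\label{pr:codetwo}
For $n=2$ there are a coding family and a countable compact set $S$ such that $A_T$ and $B_T$ satisfy Condition~\textbf{S} with $S$ for every tall tree $T$.
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} For finite $\rho\in\Omega$ define intervals $I_\rho=\rint{a_\rho,b_\rho}$ of length $\ell_\rho$ by
\[
I_\emptyset=\rint{0,1},\qquad I_{\rho j}=\rint{a_\rho+2^{-j}\ell_\rho,\ a_\rho+2^{1-j}\ell_\rho}.
\]
The intervals $I_{\rho j}$, $j\in\NN$, partition $I_\rho$. Let $p_\rho=a_\rho+\frac14\ell_\rho$ and $q_\rho=a_\rho+\frac34\ell_\rho$. For $\tau\in\Omega$ and an integer $r\ge0$ define four functions on $\II$, whose dependence on $\tau$ we suppress:
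\[
\begin{array}{c|cccc}
 & f_r(t) & g_r(t) & \tilde f_r(t) & \tilde g_r(t)\\ \hline
r\le|\tau| & \ind\{t\ge p_{\tau|r}\} & \ind\{t\ge q_{\tau|r}\} & \ind\{t\ge1-p_{\tau|r}\} & \ind\{t\ge1-q_{\tau|r}\}\\
r>|\tau| & \ind\{t>a_\tau\} & \ind\{t>a_\tau\} & \ind\{t\ge1-a_\tau\} & \ind\{t\ge1-a_\tau\}
\end{array}
\]
All of them have value $0$ at $0$ and value $1$ at $1$.

Put $z_r(t)=4^{-r}(1+t)/2$ and $Z_r=z_r(\II)$. The intervals $Z_r$ are disjoint and move towards $0$ as $r$ grows. Let $F_r,G_r,\tilde F_r,\tilde G_r$ be the four functions above, transported to $Z_r$ by $z_r$ and extended by $0$ to the left and by $1$ to the right. With $\chi_r(x)=\ind\{x\ge z_r(0)\}$ and $w_r=2^{-r-3}$ define
\[
C_\tau(x,y)=\sum_{r\ge0}w_r\Bigl(F_r(x)\chi_{r+1}(y)+G_r(x)\chi_r(y)+\chi_r(x)\tilde F_r(y)+\chi_{r+1}(x)\tilde G_r(y)\Bigr).
\]
This function is standardized and $2$-increasing.

The terms with $r\le|\tau|$ are right-continuous and depend only on $\tau|r$. For finite $\tau$ the remaining terms have total mass $2^{-|\tau|-1}$. This proves (C1) and the first part of (C2). For $r>|\tau|$, the jump positions of the functions $f_r,g_r$ belonging to $\tau^l$ are larger than $a_\tau$ and tend to $a_\tau$. So all four functions converge pointwise to those belonging to $\tau$, which completes (C2).

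The set $\Theta_r=\{a_\rho,b_\rho,p_\rho,q_\rho\mid|\rho|\le r\}$ is countable. It is also closed. Indeed, every other point of $\II$ is interior to some $I_\rho$ with $|\rho|=r$, and this interior meets $\Theta_r$ in a finite set. Hence
\[
S=\{0\}\cup\bigcup_{r\ge0}z_r\bigl(\Theta_r\cup(1-\Theta_r)\bigr)
\]
is countable and compact. The sections of all $C_\tau$, and therefore those of $A_T$ and $B_T$, are constant on each component of $\II\setminus S$.

\emph{Step 2: the pinned points.} There are constants $c_{rs}$, independent of $\tau$, such that
\begin{equation}\label{eq:block}
\begin{split}
C_\tau(z_r(t),z_s(u))=c_{rs}&+w_r\bigl(\ind\{s\le r+1\}f_r(t)+\ind\{s\le r\}g_r(t)\bigr)\\
&+w_s\bigl(\ind\{r\le s\}\tilde f_s(u)+\ind\{r\le s+1\}\tilde g_s(u)\bigr).
\end{split}
\end{equation}
In particular, every block $Z_r\times Z_s$ has pinned vertices and volume $0$.

Let $|\rho|=r$, and let $I_\rho=\rint{a,b}$ have midpoint $c$. For every $\tau$ there are $\xi,\zeta\in\{0,1\}$ such that
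\begin{equation}\label{eq:values}
\begin{gathered}
f_r,\ g_r,\ f_{r+1},\ g_{r+1}\text{ all equal $\xi$ at $a$ and $\zeta$ at $b$,}\\
f_r(c)=\zeta,\qquad g_r(c)=\xi .
\end{gathered}
\end{equation}
If $\rho$ is an initial segment of $\tau$, this holds with $\xi=0$ and $\zeta=1$. Otherwise the four functions equal the same constant on $[a,b]$, so \eqref{eq:values} holds with $\xi=\zeta$. For $|\tau|\ge r$ the reason is that $I_{\tau|r}$ and $I_\rho$ are disjoint. For $|\tau|<r$ it is that $a_\tau\notin\lint{a,b}$, because $I_\rho$ is either disjoint from $I_\tau$ or contained in some $I_{\tau j}$.

For each evaluation $f(t)$ occurring in \eqref{eq:values}, the corresponding mirrored function satisfies $\tilde f(1-t)=1-f(t)$. This identity can fail only at a quarter point of an interval of the level of $f$, and no such evaluation occurs. Using $w_r=2w_{r+1}$ in \eqref{eq:block}, we find the following pinned points:
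\begin{equation}\label{eq:pins}
\begin{array}{l|c|l}
\text{block} & \text{parameters }(t,u) & \text{value at both points}\\ \hline
Z_r\times Z_r & (c,1-c),\ (b,1-b) & c_{rr}+2w_r\\
Z_r\times Z_{r+1} & (a,1-a),\ (c,1-b) & c_{r,r+1}+w_r\\
Z_{r+1}\times Z_r & (a,1-c),\ (b,1-b) & c_{r+1,r}+w_r\\
Z_{r+1}\times Z_{r+1} & (a,1-a),\ (b,1-b) & c_{r+1,r+1}+w_r
\end{array}
\end{equation}
If $\rho\notin T$, then $\xi=\zeta$ for all $\tau\in T$. In that case the points of $Z_r\times Z_r$ with parameters $(a,1-a)$ and $(b,1-a)$ are also pinned, with equal values.

\emph{Step 3: proof of \textup{(C3)}.} Let $C\in\CC_2^\sigma(A_T,B_T)$. Every block has $C$-volume $0$, and so has every rectangle inside a block. For an interval $I=\rint{t,t'}$ in $\II$, the numbers
\begin{align*}
\mu_{rs}(I)&=C(z_r(t'),y)-C(z_r(t),y),\\
\nu_{rs}(I)&=C(x,z_s(1-t))-C(x,z_s(1-t'))
\end{align*}
are therefore independent of $y\in Z_s$ and $x\in Z_r$. Since $C$ is $2$-increasing, we have $\mu_{rs}\ge\mu_{r,s+1}$ and $\nu_{rs}\ge\nu_{r+1,s}$.

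Let $I=I_\rho$ with $|\rho|=r$, and let $I^-$ and $I^+$ be its left and right halves. The four rows of \eqref{eq:pins} give the four equalities in
\begin{gather*}
\mu_{rr}(I^-)\ge\mu_{r,r+1}(I^-)=\nu_{r,r+1}(I)\ge\nu_{r+1,r+1}(I)=\mu_{r+1,r+1}(I),\\
\mu_{rr}(I^+)=\nu_{rr}(I^+)\ge\nu_{r+1,r}(I^+)=\mu_{r+1,r}(I)\ge\mu_{r+1,r+1}(I).
\end{gather*}
Since $C$ is right-continuous, $\mu_{rr}/(2w_r)$ extends to a Borel probability measure $\mu_r$ on $\rint{0,1}$. Adding the two lines gives $\mu_r(I_\rho)\ge\mu_{r+1}(I_\rho)$. The intervals $I_\rho$ with $|\rho|=r$ partition $\rint{0,1}$, so equality holds, and
\[
\mu_r(I_\rho)=\sum_{j\in\NN}\mu_{r+1}(I_{\rho j}).
\]
Starting from $\mu_0(I_\emptyset)=1$, we find an infinite $\tau$ with $\mu_r(I_{\tau|r})>0$ for all $r$. By the last remark of Step~2, $\mu_{|\rho|}(I_\rho)=0$ whenever $\rho\notin T$. Hence $\tau$ is a branch of $T$.
\end{proof}

\section{Construction of trivariate bounds with continuous $A$}\label{se:three}

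By Theorem~\ref{th:two}, a bivariate coding family cannot have all its lower bounds continuous. In three variables we can store $\tau$ in small continuous perturbations and then magnify them by the mechanism of Example~\ref{ex:simple}.

\begin{proposition}\label{pr:codethree}
For $n=3$ there is a coding family such that, for every tall tree $T$, the function $A_T$ is continuous and $B_T$ satisfies Condition~\textbf{S} with the set $\{\frac13\}$.
\end{proposition}

\begin{proof}
We work on $[0,3]^3$; the statement follows by rescaling.

\emph{Step 1: the construction.} Let $\mathcal A=\{U_1,U_2,\dots\}$ be the countable algebra of subsets of $\Omega$ generated by the sets $\{\tau\mid|\tau|\ge r,\ \tau_r=j\}$ with $r,j\in\NN$. Consider the set of functions
\[
\Phi=\{2^{-i}\ind_{U_l}\mid i\ge l\ge1\},\qquad\text{for which}\quad\sum_{\varphi\in\Phi}\|\varphi\|_\infty\le2 .
\]
To each $\varphi\in\Phi$ assign an interval in $\rint{1,2}$ of length greater than $\|\varphi\|_\infty/4$, with midpoint $t_\varphi$. We arrange that these intervals do not overlap and that their midpoints accumulate only at $1$. Let $D_\tau$ be the piecewise linear tent of height $\varphi(\tau)/8$ on the interval of $\varphi$, for each $\varphi$, and $0$ elsewhere. Then $D_\tau$ is $1$-Lipschitz and vanishes at $1$ and $2$. So the functions
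\[
G_\tau^\pm(t)=t-1\pm D_\tau(t),\qquad t\in[1,2],
\]
extended by $0$ to the left and by $1$ to the right, are increasing and $2$-Lipschitz.

For $r,j\in\NN$ let $V_{rj}\in\mathcal A$ be the set of all $\tau$ whose $r$th entry is undefined or at least $j$. Choose $\varphi_{rj}=2^{-i}\ind_{V_{rj}}\in\Phi$ with $i\ge r$, and put
\[
x_{rj}=t_{\varphi_{rj}},\qquad\varepsilon_{rj}=2^{-i}/8,\qquad\delta_{rj}=\min_{l\le j}\,(x_{rl}-1).
\]
For fixed $r$ the functions $\varphi_{rj}$ are distinct, so $x_{rj}\to1$ and $\delta_{rj}\to0$ as $j\to\infty$. Let $F_{\tau,r}(x)=0$ for $x\le1$, and for $x>1$ let
\[
F_{\tau,r}(x)=\begin{cases}\min\{1,(x-1)/\delta_{r,\tau_r}\}&\text{if }r\le|\tau|,\\ 1&\text{if }r>|\tau|.\end{cases}
\]
By the choice of $\delta_{rj}$,
\begin{equation}\label{eq:read}
F_{\tau,r}(x_{rj})=1\qquad\text{for all }\tau\in V_{rj}.
\end{equation}
Finally, let $H_r(y,z)$ be the length of the set $\{\theta\in[2^{-r},2^{1-r}]\mid 2+\theta\le y,\ 3-\theta\le z\}$. This is a distribution function of mass $2^{-r}$, and it vanishes if $y\le2$ or $z\le2$. With $u(t)=\min\{t,1\}$ define
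\begin{align*}
4C_\tau(x,y,z)={}&G_\tau^-(x)u(y)u(z)+u(x)G^+_\tau(y)u(z)+u(x)u(y)G^+_\tau(z)\\
&+\sum_{r\ge1}F_{\tau,r}(x)H_r(y,z).
\end{align*}

Each $C_\tau$ is standardized and $3$-increasing. It is continuous if $\tau$ is infinite. If $\tau$ is finite, its margins have a single jump, of size $2^{-|\tau|}/4$. Along the sequences in (C1) and (C2), membership in any generator of $\mathcal A$ eventually agrees with that of $\tau$. Hence the functions $G^\pm$ converge pointwise to $G_\tau^\pm$. The functions $F$ converge pointwise to $F_{\tau,r}$ as well, where for (C2) we use $\delta_{rj}\to0$. This proves (C1) and (C2).

\emph{Step 2: regularity of the bounds.} The functions $C_\tau$ are Lipschitz in $y$ and $z$ with a common constant. The same is true in $x$ on $[0,1]$, and on $[1+\delta,3]$ for each $\delta>0$. These properties pass to $A_T$ and $B_T$. It remains to show that $A_T(1+,y,z)=A_T(1,y,z)$.

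If $y\le2$ or $z\le2$, all $H_r$ vanish and the sections in $x$ are uniformly Lipschitz. Otherwise $4C_\tau(1,y,z)=2$ and $4C_\tau(1+,y,z)\le2+2^{-|\tau|}$ for all $\tau\in T$. The claim follows because $T$ is tall.

\emph{Step 3: a finitely additive probability.} Let $C\in\CC_2^\sigma(A_T,B_T)$. On $[1,2]^3$ we have
\[
4C_\tau(x,y,z)=x+y+z-3-D_\tau(x)+D_\tau(y)+D_\tau(z),
\]
so the vertices of this cube are pinned. The increment of $C$ over $[1,2]$ in one variable is therefore the same whether the other two variables are both $1$ or both $2$. Increments over subintervals are increasing in the other variables and add up to this total. Hence they are constant in the other variables, and on $[1,2]^3$
\[
4C(x,y,z)=x+y+z-3-d_1(x)+d_2(y)+d_3(z)
\]
for some functions with $d_1(1)=d_2(1)=d_3(1)=0$.

The points $(t_\varphi,t_\varphi,1)$ and $(t_\varphi,1,t_\varphi)$ are pinned. So $d_1,d_2,d_3$ have a common value at $t_\varphi$, which we denote by $d(\varphi)/8$. If $\varphi$, $\psi$ and $\varphi+\psi$ belong to $\Phi$, then $(t_{\varphi+\psi},t_\varphi,t_\psi)$ is pinned, and
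\[
d(\varphi+\psi)=d(\varphi)+d(\psi).
\]
The bounds at $(1,t_\varphi,1)$ give $\inf_T\varphi\le d(\varphi)\le\sup_T\varphi$. It follows that $P(U)=2^id(2^{-i}\ind_U)$ does not depend on the sufficiently large integer $i$. Moreover, $P$ is a finitely additive probability on $\mathcal A$, and
\begin{equation}\label{eq:onT}
P(U)=0\qquad\text{whenever }U\cap T=\emptyset .
\end{equation}

\emph{Step 4: proof of \textup{(C3)}.} Fix $r,j\in\NN$, write $x=x_{rj}$ and $\varepsilon=\varepsilon_{rj}$, and put
\[
g(y,z)=4C(x,2+y,2+z)-4C(x,2,2),\qquad y,z\in\II .
\]
This difference is nonnegative and does not decrease when $x$ is replaced by $3$. The points $(3,2+\theta,3-\theta)$ and $(3,2,2)$ are pinned with equal values, so $g(\theta,1-\theta)=0$.

Divide $[2^{-r},2^{1-r}]$ into $N=2^{-r}/\varepsilon$ intervals $[\theta_{i-1},\theta_i]$ of length $\varepsilon$. By \eqref{eq:read}, every $\tau$ satisfies
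\[
4C_\tau(x,2+\theta_i,3-\theta_{i-1})=x+1-\varepsilon\ind_{V_{rj}}(\tau)+\varepsilon F_{\tau,r}(x)\ge x+1 .
\]
The same lower bound holds for $4C$, whereas $4C(x,2,2)=x+1-\varepsilon P(V_{rj})$ by Step~3. Hence $g(\theta_i,1-\theta_{i-1})\ge\varepsilon P(V_{rj})$, and Lemma~\ref{le:anti} yields
\[
2^{-r}P(V_{rj})\le4C(x_{rj},3,3)-4C(x_{rj},2,2).
\]
Let $j\to\infty$. By right-continuity the right-hand side tends to $4C(1,3,3)-4C(1,2,2)$. This is $0$, since both points are pinned with value $\frac12$.

We can thus choose $j_r$ with $P(V_{r,j_r})<2^{-r}$ for every $r$. The complement of $V_{1,j_1}\cup\dots\cup V_{r,j_r}$ has positive probability, so it meets $T$ by \eqref{eq:onT}. Therefore the finitely branching tree $\{\tau\in T\mid\tau_i<j_i\text{ for all }i\le|\tau|\}$ is tall. It has a branch by K\H{o}nig's lemma.
\end{proof}

\section{Proofs of the main theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:general}]
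We first show that $K_{\omega_1}'=K_{\omega_1}$. For each $m$ the map $\alpha\mapsto L_{k,\alpha}(m)$ is decreasing, so it reaches the value $L_{k,\omega_1}(m)$ at a countable ordinal. Fix $m$, $\lambda$ and $E$. As $h$ takes only countably many values, there is a countable $\alpha$ at which this has happened for all $m-\lambda d_{E,h}$. Then
\[
L_{k,\omega_1}(m)\le L_{k,\alpha+1}(m)\le\sup_hL_{k,\omega_1}(m-\lambda d_{E,h}).
\]
Taking the infimum over $\lambda$ and $E$ gives $L_{k,\omega_1}\le L_{k,\omega_1+1}$. Lemma~\ref{le:support} and the separation theorem for closed convex sets now give $K_{\omega_1}\subseteq K_{\omega_1}'$, as claimed.

By induction, $\CC_k^\sigma(A,B)\subseteq K_\alpha$ for all $\alpha$. Proposition~\ref{pr:baire} therefore shows that $K_{\omega_1}$ is the closure of $\CC^\sigma_k(A,B)$. Formula \eqref{eq:formula} follows from Lemma~\ref{le:support}. Its case $m=0$ is the equivalence of (i) and (ii).

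Obviously (i) implies (iii). Assume (iii). For a countable set $\D\subseteq\II^n$, let $M_\D$ be the convex set of right-continuous $k$-increasing standardized functions which lie between $A$ and $B$ on $\D$. It is nonempty, since $\D$ is contained in a mesh. The sets $M_\D$ are directed downwards, so $K=\bigcap_\D\overline{M_\D}$ is a nonempty compact convex subset of $\CC_k(A,B)$. By Proposition~\ref{pr:baire} it suffices to prove $K'=K$.

Let $V$ be a closed neighbourhood in $\II^{\II^n}$ of a member of $K$. Fix $E$ and $\varepsilon>0$, and put
\[
V_h=\{C\in V\mid\pair{d_{E,h}}C\le\varepsilon/2\}.
\]
Every $M_\D$ meets $V$, and by right-continuity it meets some $V_h$. In fact one $h$ works for all $\D$. Otherwise we could choose $\D_h$ with $M_{\D_h}\cap V_h=\emptyset$ for each $h$, and the countable set $\bigcup_h\D_h$ would give a contradiction. For this $h$, compactness yields $K\cap V_h\ne\emptyset$. Thus $K(E,\varepsilon)$ is dense in $K$, and $K'=K$.
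\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Density follows from Propositions~\ref{pr:single} and~\ref{pr:baire}. The equivalence then follows from the case $\alpha=0$ of Lemma~\ref{le:support}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take the family of Proposition~\ref{pr:codetwo} in case (a) and that of Proposition~\ref{pr:codethree} in case (b). If $n$ is larger, multiply its members by the product of the remaining variables. This preserves the regularity of the bounds and properties (C1) and (C2). It also preserves (C3), as one sees by setting the new variables equal to $1$.

For a tall tree $T$, the pair $(A_T,B_T)$ is $n$-coherent by its definition, so it belongs to $\mathcal P$. If $\tau$ is a branch of $T$, then $C_\tau\in\CC_n^\sigma(A_T,B_T)$ by (C1). Together with (C3) and the inclusions $\CC_n^\sigma\subseteq\CC_k^\sigma\subseteq\CC_2^\sigma$, this gives
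\begin{equation}\label{eq:branch}
\CC_k^\sigma(A_T,B_T)\ne\emptyset\quad\Longleftrightarrow\quad T\text{ has a branch.}
\end{equation}

(i) We may assume $\alpha\ge1$. Let $\pi$ map $\NN$ onto the set of ordinals below $\omega\alpha$, taking each value infinitely often. Let $T$ consist of the finite sequences with $\pi(\tau_1)>\pi(\tau_2)>\cdots$. This tree is tall and has no branch, so $\CC_k^\sigma(A_T,B_T)=\emptyset$. For nonempty $\tau\in T$ let $o(\tau)$ be the value of $\pi$ at its last entry, and put $o(\emptyset)=\omega\alpha$. We claim that the sets $K_\beta$ of the pair $(A_T,B_T)$ satisfy
\[
\tau\in T,\quad o(\tau)\ge\omega\beta\quad\Longrightarrow\quad C_\tau\in K_\beta .
\]
We use induction on $\beta$. The case $\beta=0$ and the limit case are immediate. Suppose $o(\tau)\ge\omega\beta+\omega$. Append to $\tau$ a string of $l$ entries, each at least $l$, on which $\pi$ takes the values $\omega\beta+(l-1),\dots,\omega\beta$. The resulting $\tau^l$ lies in $T$, and $C_{\tau^l}\in K_\beta$ by the induction hypothesis. By (C2) we have $C_{\tau^l}\to C_\tau$ and $J_E(C_{\tau^l})\le2^{-l}$ for all $E$. Hence $C_\tau\in K_{\beta+1}$, which proves the claim.

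In particular $C_\emptyset\in K_\alpha$, and the pair passes the test of order $\alpha$ by Lemma~\ref{le:support}.

(ii) Regard trees as points of the Cantor space of all sets of finite sequences. The set of trees having a branch is complete analytic, and in particular not Borel \cite[Theorem~27.1]{Kec95}. Fix a tall tree $T_0$ without a branch. For any tree $T$, the tree $T\cup T_0$ is tall, and it has a branch if and only if $T$ does. The map
\[
T\longmapsto\bigl(A_{T\cup T_0}|_\D,\ B_{T\cup T_0}|_\D\bigr)
\]
is Borel, since each coordinate is a countable infimum or supremum of Borel functions. If $\mathcal B$ existed, then by \eqref{eq:branch} its preimage would be the set of trees having a branch. This is a contradiction.
\end{proof}

\section{Coherence results}\label{se:coherence}

Formula \eqref{eq:formula} also identifies the best bounds in the countably additive setting. We write $e_\x\in\mathcal M$ for the indicator function of the point $\x$.

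\begin{theorem}
Let $A\le B$ be $n$-variate standardized functions and $2\le k\le n$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] The pair $(A,B)$ is $\sigma$-$k$-coherent.
\item[\textup{(ii)}] $L_{k,\alpha}(e_\x)=B(\x)$ and $L_{k,\alpha}(-e_\x)=-A(\x)$ for all $\x\in\II^n$ and all countable ordinals $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
We always have $L_{k,\alpha}(e_\x)\le B(\x)$ and $L_{k,\alpha}(-e_\x)\le-A(\x)$. Apply \eqref{eq:formula} with $m=\pm e_\x$.
\end{proof}

\begin{theorem}
Let $A\le B$ be bivariate standardized functions, and let $A$ satisfy Condition~\textbf{R}. Then $(A,B)$ is $\sigma$-$2$-coherent if and only if it is $2$-coherent.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:two}, $\CC_2^\sigma(A,B)$ is dense in $\CC_2(A,B)$. The two sets therefore have the same pointwise infimum and supremum.
\end{proof}

In particular, for bivariate pairs with continuous $A$, the conditions of \cite[Theorems~8.1 and~8.3]{KKMOSS} also characterize coherence with respect to countably additive distributions. By Theorem~\ref{th:sharp} this fails in every higher dimension, where a coherent pair with continuous $A$ may contain no such distribution at all.

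\section*{Concluding remarks}

Condition~\textbf{S} is not needed for avoidance of sure loss in the finitely additive sense, and it does not shorten the iteration in the countably additive sense. The finite test does remain decisive if $B$ is right-continuous, or if $n=2$ and $A$ satisfies Condition~\textbf{R}.

The uniformity in Condition~\textbf{R} cannot be omitted. Take a bivariate pair from Theorem~\ref{th:sharp}(i) with $\alpha=1$. If $E$ contains those coordinates of $\x$ which are smaller than $1$, then \eqref{eq:margins} gives $C(\x)\ge A^+(\x)-\varepsilon$ on $K_0(E,\varepsilon)$. So every member of the nonempty set $K_1$ dominates $A^+$. The pair $(A^+,B)$ thus has a right-continuous lower bound and satisfies \eqref{eq:finite}, yet it contains no right-continuous $2$-increasing function.

\end{document}
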